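# A Short Proof of the Local Excess-Risk Expansion for Discrete Survival Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation can stabilize a survival model fitted to a small cohort, at the price of bias from the teacher. Deng et al. (2026) describe this trade-off by an expansion of the expected excess risk. Their argument, however, treats a remainder that is small in probability as small in mean square. We show that the theorem is false under its printed assumptions, even for a correctly specified model with a strongly convex objective. We then give a short proof that covers every case in which the expansion is true. One mean-value identity and one truncation show that it holds if and only if the normalized squared estimation error is uniformly integrable. This condition follows from second moments of the loss derivatives, and is automatic for smooth networks with covariates in a compact set.

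## 1. Introduction

Knowledge distillation fits a student model with the help of a teacher's predictions (Hinton et al., 2015). For censored outcomes, Wang et al. (2021) compare teacher and student through a Kullback–Leibler (KL) divergence between discrete hazards. The DiSKD framework of Deng et al. (2026) develops this approach for neural competing-risks models. Its main theorem (their Theorem 3.1, stated in full as Theorem A.3) splits the expected excess risk into a variance term and a teacher-induced bias term.

The only earlier argument for this theorem that we know of is the original one. It expands the score, inverts the penalized Hessian, expands the risk, and finally expands the inverse Hessian in the distillation weight. Two issues arise. First, the last expansion is unnecessary, because every correction it produces is smaller than the stated remainder. Second, the first step asserts a mean-square bound on a remainder that has been controlled only in probability. That bound is equivalent to the theorem's first conclusion, and it does not follow from the assumptions. **The printed statement therefore cannot be proved without an amendment.** The amendment made here is necessary as well as sufficient, so no valid case is lost.

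The tools we use are classical. The linearization is the usual one for smooth $M$-estimators (van der Vaart, 1998, Chapter 5), the trace term goes back to Takeuchi (1976), and the drift caused by a vanishing penalty appears in Knight & Fu (2000). The role of uniform integrability in passing to expected risk is also well known. Yoshida (2011) obtains it from polynomial large-deviation inequalities, and the closest work, by Masuda & Shimizu (2014) and Umezu et al. (2015), does so for penalized estimators. Truncation is another familiar device in risk comparisons (e.g., Cheng et al., 2019). The evaluation of the leading quadratic form below is the same as in Deng et al.

This paper contributes the following: (1) a proof of all conclusions of the theorem from a single truncation, with no score remainder to estimate in mean square and no matrix series; (2) the exact condition under which those conclusions hold; (3) a direct check of that condition from second moments; and (4) an example showing that it cannot be omitted. The proof itself is Appendix A.1, and it does not depend on (3) or (4).

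## 2. Method

### 2.1. Distilled Discrete-Time Model

Subjects $i=1,\dots,n$ are independent and identically distributed, as is implicit in Deng et al., and the teacher is fixed. Subject $i$ has covariates $Z_i$, and at time $\tau_k$, $k=1,\dots,K$, has at-risk indicator $Y_{ik}$ and event indicator $\delta_{ik}$. The student hazard is $\lambda_{ik}(\theta)=\sigma\{r_\theta(\tau_k;Z_i)\}$, where $\sigma$ is the logistic function and $r_\theta$ is differentiable in $\theta\in\Theta\subset\mathbb R^p$. The teacher hazard is $\tilde\lambda_{ik}=\tilde\lambda(\tau_k;Z_i)$. Put

$$
\ell_i=\sum_{k}Y_{ik}\big[\delta_{ik}\log\lambda_{ik}+(1-\delta_{ik})\log(1-\lambda_{ik})\big],
$$

$$
q_i=\sum_{k}Y_{ik}\Big[\tilde\lambda_{ik}\log\frac{\tilde\lambda_{ik}}{\lambda_{ik}}+(1-\tilde\lambda_{ik})\log\frac{1-\tilde\lambda_{ik}}{1-\lambda_{ik}}\Big].
$$

The student minimizes $M_{n,\eta}=R_n+\eta Q_n$, where $R_n=-n^{-1}\sum_i\ell_i$ and $Q_n=n^{-1}\sum_iq_i$. Write $R=ER_n$ and $Q=EQ_n$, let $\theta^\star$ minimize $R$, and set

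$$
H=\nabla^2R(\theta^\star),\quad b=\nabla Q(\theta^\star),\quad G=\nabla^2Q(\theta^\star),\quad A_\eta=(H+\eta G)^{-1},\quad \xi_n=\sqrt n\,\nabla R_n(\theta^\star).
$$

We write $\|x\|_H^2=x^\top Hx$, and use the operator norm for matrices.

### 2.2. Local Regularity Assumptions

The following are the conditions of Deng et al. (Assumption A.1), with their labels.

**Assumption 2.1** (Local regularity). For some neighborhood $\mathcal N$ of $\theta^\star$ and some $\bar\eta>0$:

- **(B1)** $\theta^\star$ is interior to $\Theta$ and uniquely minimizes $R$ on $\mathcal N$.
- **(B2)** $R,Q\in C^3(\mathcal N)$, and $R_n,Q_n\in C^2(\mathcal N)$ with probability tending to one.
- **(B3)** $H$ is positive definite, and $H+\eta G$ is invertible for $0\le\eta\le\bar\eta$.
- **(B4)** $E\xi_n=0$ and $E\xi_n\xi_n^\top\to\Sigma$, a finite matrix.
- **(B5)** $\nabla^2R_n-\nabla^2R$ and $\nabla^2Q_n-\nabla^2Q$ tend to zero in probability, uniformly on $\mathcal N$.
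- **(B6)** $\nabla Q_n(\theta^\star)\to_p b$.
- **(B7)** For each deterministic sequence $\eta_n\to0$ in $[0,\bar\eta]$, $M_{n,\eta_n}$ has a local minimizer $\hat\theta_n\in\mathcal N$ with $\hat\theta_n\to_p\theta^\star$.
- **(B8)** With $a_n=n^{-1}+\eta_n^2$, the Taylor remainder of $R$ and the third moment are negligible:

$$
E\Big[R(\hat\theta_n)-R(\theta^\star)-\tfrac12\|\hat\theta_n-\theta^\star\|_H^2\Big]=o(a_n),\qquad E\|\hat\theta_n-\theta^\star\|^3=o(a_n).
$$

If $R$ is bounded on $\mathcal N$, Taylor's theorem derives the first part of (B8) from the second. Throughout, we discard the finitely many $n$ for which the moments in (B4) or (B8) are infinite.

## 3. Theoretical Properties

Fix $\eta_n$ and $\hat\theta_n$ as in (B7)–(B8). Define the expected excess risk, its proposed approximation, and the linearization error by

$$
\mathcal E_n=E[R(\hat\theta_n)-R(\theta^\star)],\qquad
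T_n=\frac1{2n}\operatorname{tr}(HA_{\eta_n}\Sigma A_{\eta_n})+\frac{\eta_n^2}{2}\,b^\top A_{\eta_n}HA_{\eta_n}b,
$$

$$
s_n=\hat\theta_n-\theta^\star+A_{\eta_n}(n^{-1/2}\xi_n+\eta_nb).
$$

Also let $\tau=\operatorname{tr}(H^{-1}GH^{-1}\Sigma)$ and $B=b^\top H^{-1}b$. The three conclusions that Deng et al. state for the estimator are

$$
E\|s_n\|^2=o(a_n), \tag{1}
$$

$$
\mathcal E_n=T_n+o(a_n), \tag{2}
$$

$$
\mathcal E_n=\frac1{2n}\operatorname{tr}(H^{-1}\Sigma)-\frac{\eta_n}{n}\tau+\frac{\eta_n^2}{2}B+o(a_n). \tag{3}
$$

**Theorem 3.1** (Local excess-risk expansion). *Under Assumption 2.1, the event $\Omega_n=\{\|s_n\|^2\le a_n\}$ has probability tending to one, and*

$$
\mathcal E_n=T_n+\tfrac12E\big[\|\hat\theta_n-\theta^\star\|_H^2\,1_{\Omega_n^c}\big]+o(a_n). \tag{4}
$$

*Moreover, each of (1), (2) and (3) is equivalent to the condition*

$$
\text{the sequence }\ \|\hat\theta_n-\theta^\star\|^2/a_n\ \text{ is uniformly integrable.} \tag{U}
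$$

Thus the printed assumptions always give the lower bound $\mathcal E_n\ge T_n+o(a_n)$. The only obstacle to equality is the middle term of (4), which comes from rare samples that move the estimator unusually far. A mild condition on the model removes it.

**Proposition 3.2.** *Under Assumption 2.1, suppose that $\ell_i$ and $q_i$ are almost surely $C^2$ on a closed ball $\mathcal B\subset\mathcal N\cap\Theta$ of positive radius centered at $\theta^\star$, and that*

$$
L_i=\|\nabla q_i(\theta^\star)\|+\sup_{\theta\in\mathcal B}\big\{\|\nabla^2\ell_i(\theta)\|+\|\nabla^2q_i(\theta)\|\big\}
$$

*has a finite second moment. Then (U) holds, and hence so do (1)–(3).*

In particular, suppose the covariates lie in a compact set and the first two $\theta$-derivatives of $r_\theta(\tau_k;z)$ are continuous in $(\theta,z)$. Each interval loss has first and second derivatives bounded by one as a function of the logit. Hence $L_i$ is bounded for every teacher, and the original theorem holds for such networks exactly as printed.

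*Remark 3.3.* If (U) holds both for $\eta_n$ and for the zero sequence, subtracting the two instances of (3) gives the comparison with internal-only training displayed by Deng et al. Their Theorem A.3 also records that $A_\eta=H^{-1}-\eta H^{-1}GH^{-1}+O(\eta^2)$. This follows from the identity $A_\eta=H^{-1}-\eta H^{-1}GA_\eta$, but our proof needs only $A_\eta\to H^{-1}$.

## 4. Distillation with Heavy-Tailed Covariates

Assumption 2.1 gives the internal score a finite variance, but asks only for convergence in probability of the KL derivatives. A single subject may therefore occasionally dominate the penalty. The following model shows that this can change the order of the risk.

Take $K=2$, $\Theta=\mathcal N=[-1,1]$, and a scalar covariate with $P(Z>z)=z^{-11}$ for $z\ge1$. Let

$$
r_\theta(\tau_1;z)=\theta,\qquad r_\theta(\tau_2;z)=20z+(z^5\theta-z^4)^2,\qquad \tilde\lambda\equiv\tfrac12. \tag{5}
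$$

The second logit is a network on the features $(z,z^4,z^5)$ with one quadratic hidden unit and a skip connection. Generate outcomes from the student model at $\theta=0$, with no censoring until after $\tau_2$.

**Proposition 4.1.** *In model (5), $M_{n,\eta}$ is strongly convex for every sample and every $\eta\in[0,1]$, so it has exactly one local minimizer on $\Theta$. Assumption 2.1 holds with $\theta^\star=0$ and $\bar\eta=1$, including (B8) for every sequence $\eta_n\to0$. Nevertheless, for $\eta_n=n^{-1/2}$ there is $c>0$ such that, for all large $n$,*

$$
\mathcal E_n\ge c\,n^{-19/20},\qquad\text{whereas}\qquad T_n+a_n=O(n^{-1}).
$$

*Hence (1), (2) and (3) all fail.*

Since the minimizer is unique, no other choice of local minimizer restores the printed statement.

## 5. Discussion

The local expansion for DiSKD reduces to a linearization in probability followed by a truncation. This route shortens the argument and identifies exactly when the expansion holds. The proofs of Theorem 3.1 and Proposition 3.2 never use the Bernoulli form of the losses. Under the same assumptions, they apply unchanged to competing risks, temperature-adjusted penalties, and partially aligned teachers.

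The proof also makes clear that $G$ has no effect at the stated precision, since $\eta_n\tau/n=o(a_n)$ for every vanishing sequence of weights. This agrees with the caution of Deng et al. that their expansion does not guarantee an improvement over internal-only training.

## A. Proofs

We use one textbook fact (Billingsley, 1999, Theorem 3.6). If nonnegative integrable variables $X_n$ converge in distribution to an integrable $X$, and $EX_n\to EX$, then $(X_n)$ is uniformly integrable. By (B4) and the central limit theorem, this applies to $X_n=\|\xi_n\|^2$.

### A.1. Proof of Theorem 3.1

*Proof.* Put

$$
d_n=\frac{\hat\theta_n-\theta^\star}{\sqrt{a_n}},\qquad v_n=\frac{n^{-1/2}\xi_n+\eta_nb}{\sqrt{a_n}},\qquad u_n=-A_{\eta_n}v_n,
$$

so that $d_n-u_n=s_n/\sqrt{a_n}$. Since $\|v_n\|\le\|\xi_n\|+\|b\|$ and $A_{\eta_n}\to H^{-1}$, the sequence $\|u_n\|^2$ is uniformly integrable.

**Step 1: Linearize in probability.** With probability tending to one, $\hat\theta_n$ lies in an open ball about $\theta^\star$ on which $M_{n,\eta_n}$ is $C^2$. It is then a stationary point, so

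$$
J_nd_n=-\frac{\nabla M_{n,\eta_n}(\theta^\star)}{\sqrt{a_n}},\qquad J_n=\int_0^1\nabla^2M_{n,\eta_n}\big(\theta^\star+t(\hat\theta_n-\theta^\star)\big)\,dt. \tag{6}
$$

The right side of the first equation is $-v_n+o_p(1)$ by (B6), and $J_n\to_pH$ by (B2), (B5) and (B7). Both $J_n^{-1}$ and $A_{\eta_n}$ thus tend to $H^{-1}$, and $v_n=O_p(1)$. Hence $d_n-u_n\to_p0$, and $P(\Omega_n)\to1$.

**Step 2: Truncate.** We have

$$
d_n1_{\Omega_n}-u_n=(d_n-u_n)1_{\Omega_n}-u_n1_{\Omega_n^c}\longrightarrow0\quad\text{in }L^2. \tag{7}
$$

Indeed, the first term has norm at most one and tends to zero in probability, and the second vanishes by uniform integrability. Since $u_n$ is bounded in $L^2$,

$$
\frac{a_n}{2}E\big[\|d_n\|_H^21_{\Omega_n}\big]=\frac{a_n}{2}E\|u_n\|_H^2+o(a_n)=T_n+o(a_n),
$$

where the last equality expands the square and uses (B4). By (B8), $\mathcal E_n=\frac{a_n}2E\|d_n\|_H^2+o(a_n)$. This proves (4).

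The equivalences can now be read off. By (4), statement (2) says that $d_n1_{\Omega_n^c}\to0$ in $L^2$. By (7), this is the same as $d_n-u_n\to0$ in $L^2$, which is (1). Condition (U) implies the former because $P(\Omega_n^c)\to0$. It follows from the latter because $\|d_n\|^2\le2\|u_n\|^2+2\|d_n-u_n\|^2$. Finally, the right sides of (2) and (3) differ by $o(a_n)$, since $A_{\eta_n}\to H^{-1}$ and $\eta_n/n=o(a_n)$. $\square$

### A.2. Proof of Proposition 3.2

*Proof.* Let $\kappa>0$ be the least eigenvalue of $H$. By dominated convergence, we can choose $\varepsilon>0$, smaller than the radius of $\mathcal B$, such that

$$
\omega_i=\sup_{\|\theta-\theta^\star\|\le\varepsilon}\|\nabla^2\ell_i(\theta)-\nabla^2\ell_i(\theta^\star)\|\le2L_i
$$

has mean at most $\kappa/4$. Define

$$
W_n=\|\nabla^2R_n(\theta^\star)-H\|+\frac1n\sum_i(\omega_i+\eta_nL_i),\qquad
\Gamma_n=\{W_n\le\kappa/2,\ \|\hat\theta_n-\theta^\star\|\le\varepsilon\}.
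$$

The law of large numbers and (B5) identify $E\nabla^2R_n(\theta^\star)=H$, so Chebyshev's inequality gives $P(W_n>\kappa/2)=O(n^{-1})$. Markov's inequality and (B8) then give $P(\Gamma_n^c)=O(a_n)$.

On $\Gamma_n$, identity (6) holds and $\|J_n-H\|\le W_n\le\kappa/2$. Therefore

$$
\|d_n\|1_{\Gamma_n}\le\frac2\kappa\Big(\|\xi_n\|+\frac1n\sum_iL_i\Big).
$$

The square of the right side is uniformly integrable, because $\|\xi_n\|^2$ is and the average converges in $L^2$. On the complement, Hölder's inequality and (B8) give

$$
E\big[\|d_n\|^21_{\Gamma_n^c}\big]\le a_n^{-1}\big(E\|\hat\theta_n-\theta^\star\|^3\big)^{2/3}P(\Gamma_n^c)^{1/3}\longrightarrow0.
$$

Together these prove (U). $\square$

### A.3. Proof of Proposition 4.1

*Proof.* Write $Y_i=Y_{i2}=1-\delta_{i1}$, $S_i=Y_i(1-\delta_{i2})$ and $\rho_i(\theta)=r_\theta(\tau_2;Z_i)$. Then $Y_i$ is Bernoulli$(1/2)$ and independent of $Z_i$, and $E(S_i\mid Z_i)\le e^{-20Z_i}$. With $f(r)=\log(1+e^{-r})$ and $\phi_i(\theta)=f(\theta)+Y_if(\rho_i(\theta))$,

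$$
-\ell_i=\phi_i+Y_i\theta+S_i\rho_i,\qquad q_i=\phi_i+\tfrac12\theta+\tfrac12Y_i\rho_i-(1+Y_i)\log2. \tag{8}
$$

**Step 1: Conditions (B1)–(B6).** Put $x=Z_i^5\theta-Z_i^4$. Since $|f'(r)|$ and $f''(r)$ are at most $e^{-r}$,

$$
|(f\circ\rho_i)''|\le Z_i^{10}e^{-20Z_i}(2+4x^2)e^{-x^2}\le4e^{-20}.
$$

On $\Theta$ we have $0.19\le f''\le0.25$, and hence $1/6\le\phi_i''\le1/2$. Every derivative of $f$ is $O(e^{-r})$ for $r\ge0$, so $\phi_i$ and each of its derivatives are bounded on $\Theta$ by deterministic constants. The other terms of (8) are convex polynomials in $\theta$ of degree at most two. Their coefficients are integrable because $EZ^{10}<\infty$.

This gives (B2), and shows that $R_n''$, $Q_n''$, $R''$ and $Q''$ are all at least $1/6$. The law of large numbers gives (B6) and the pointwise form of (B5). The convergence in (B5) is uniform because the second derivatives have a common deterministic Lipschitz constant.

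The score $\ell_i'(0)$ has all moments, by the bound on $E(S_i\mid Z_i)$. It has mean zero because the model is correctly specified. Thus $R'(0)=0$, and (B1), (B3) and (B4) follow, as does $R(\theta)-R(0)\ge\theta^2/12$.

**Step 2: A formula for the minimizer.** Separate the heavy-tailed part of the penalty by writing

$$
M_{n,\eta_n}(\theta)=F(\theta)+\frac12\sum_ic_i(\theta-Z_i^{-1})^2,\qquad c_i=\frac{\eta_n}{n}Y_iZ_i^{10}.
$$

Up to an additive constant, $F=R_n+(\eta_n/n)\sum_i(\phi_i+\theta/2)$. So $F'(0)$ differs from $R_n'(0)$ by at most a constant times $\eta_n$, and

$$
E|F'(0)|^4=O(a_n^2),\qquad \frac16\le F''\le1+V_n,\qquad V_n=\frac2n\sum_iS_iZ_i^{10}. \tag{9}
$$

Since $EV_n\le2e^{-20}$ and $S_iZ_i^{10}$ has finite variance, $P(V_n>1)=O(n^{-1})$.

By the mean value theorem, $F'(\hat\theta_n)=F'(0)+h\hat\theta_n$ for some $h\in[1/6,1+V_n]$. Hence $M_{n,\eta_n}'(\hat\theta_n)=(h+\sum_ic_i)(\hat\theta_n-t_n)$, where

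$$
t_n=\frac{\sum_ic_i/Z_i-F'(0)}{h+\sum_ic_i}. \tag{10}
$$

The optimality condition on $[-1,1]$ shows that $\hat\theta_n$ is the point of that interval nearest to $t_n$.

**Step 3: Conditions (B7) and (B8).** For $\eta_n>0$, put

$$
m=(n/\eta_n)^{1/10}\ge a_n^{-3/20},\qquad U_i=Z_i^{-1}\min\{1,(Z_i/m)^{10}\}.
$$

For $\eta_n=0$, put $U_i=0$. By (10),

$$
|\hat\theta_n|\le6|F'(0)|+6\sum_iU_i.
$$

When $\eta_n>0$ we have $EU_1\le m^{-10}EZ^9$. Integrating against the density $11z^{-12}$ on each side of $m$ gives $EU_1^k=O(m^{-11-k})$ for $k=2,3$. Since $nm^{-10}=\eta_n\le a_n^{1/2}$, in all cases

$$
nEU_1=O(a_n^{1/2}),\qquad nEU_1^2=O(a_n^{19/20}),\qquad nEU_1^3=O(a_n^{11/10}).
$$

By independence,

$$
E\Big(\sum_iU_i\Big)^3\le nEU_1^3+3(nEU_1^2)(nEU_1)+(nEU_1)^3=O(a_n^{11/10}).
$$

With (9), this yields $E|\hat\theta_n|^3=O(a_n^{11/10})=o(a_n)$. This proves (B7). It also proves both parts of (B8), since $R'''$ is bounded on $\Theta$.

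**Step 4: The lower bound.** Take $\eta_n=n^{-1/2}$, so that $a_n=2/n$ and $m=n^{3/20}$. Let $\Lambda_n$ be the event that all $Z_i\le2m$ and that some subject has $Y_i=1$ and $Z_i>m$. With $p_1=(2m)^{-11}$ and $p_2=(m^{-11}-p_1)/2$,

$$
P(\Lambda_n)=(1-p_1)^n-(1-p_1-p_2)^n\sim np_2\asymp n^{-13/20}.
$$

Remove from $\Lambda_n$ the events $\{V_n>1\}$ and $\{|F'(0)|>1/(72m)\}$. Their probabilities are $O(n^{-1})$ and, by (9), $O(m^4n^{-2})=O(n^{-7/5})$. The remaining event still has probability of order $n^{-13/20}$. On it, $\sum_ic_i\ge1$ and $h\le2$, so (10) gives

$$
t_n\ge\frac1{2m}\cdot\frac{\sum_ic_i}{2+\sum_ic_i}-\frac6{72m}\ge\frac1{12m}.
$$

The same lower bound holds for $\hat\theta_n$. Therefore, for some $c>0$ and all large $n$,

$$
\mathcal E_n\ge\tfrac1{12}E\hat\theta_n^2\ge c\,n^{-13/20}m^{-2}=c\,n^{-19/20}.
$$

Since $T_n=O(a_n)=O(n^{-1})$, statement (2) fails. By Theorem 3.1, so do (1) and (3). $\square$

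The failure is not caused by the boundary of $\Theta$. Samples with $|\hat\theta_n|=1$ have probability at most $E|\hat\theta_n|^3=o(n^{-1})$, so they contribute only $o(n^{-1})$ to $\mathcal E_n$.
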